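\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.15in,9.7in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{enumitem,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tg}{\tilde{\gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ov}{ov}

\begin{document}
\title{Oracle-Efficient Estimation of Finite Mixtures\\ When the Classifier Converges Arbitrarily Slowly}
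\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite mixtures are often estimated by sorting observations into groups with the help of many covariates and then fitting a model within each group. \citet{L26} states that a consistent classifier makes this procedure as efficient as the oracle that observes the groups. That statement fails when the misclassification rate is of larger order than $N^{-1/2}$. This paper shows that a corrected estimator attains oracle efficiency with no condition on that rate. The result covers every consistent quadratic classifier when the covariates are normal within groups. The number of covariates is unrestricted, their means and covariance matrices are unknown and need not be sparse, and no labels are observed. The conditional bias is of order $N^{-1}$. I also derive an explicit separation threshold above which neither a classifier nor starting values have to be supplied, and prove that it is sharp. If normality is replaced by moment conditions, no estimator has the same guarantee.
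\end{abstract}

\section{Introduction}

In many econometric applications of finite mixtures, the parameters of interest are few: the size of each latent group and some regression coefficients. The variables that carry information about group membership can be far more numerous. A natural strategy uses all $p$ covariates to classify the $N$ observations, and then estimates the parameters of interest group by group. Its benchmark is the oracle estimator, which uses the true memberships.

\citet{L26} studies this strategy through the classification-mixture likelihood (C-ML). His Theorem 5 states that the estimator has the limiting distribution of the oracle whenever the share of misclassified observations vanishes. His Corollary 2 gives a bias of order $N^{-1}$ when $p/N\to\infty$ and the classifier is evaluated at the true parameters, on the grounds that no observation is then misclassified. A vanishing share is not enough for the first statement, since a misclassification rate $\varepsilon_N$ produces a bias of order $\varepsilon_N$. Removing this bias is difficult. It must be estimated with error $o_p(N^{-1/2})$, without labels, although it depends on about $p^2$ nuisance parameters that may not be consistently estimable.

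This paper makes two contributions. The first is an estimator that removes the bias (Theorem~\ref{t:main}). Suppose that the covariates are normal within groups, as in the panel simulations and the empirical model of \citet{L26}. Given any consistent classifier with quadratic discriminant functions, the estimator differs from the oracle by $o_p(N^{-1/2})$. Its bias, conditional on the observations used in preliminary steps, is $O(N^{-1})$ with probability tending to one. The classifier may be estimated, its error may vanish as slowly as one likes, and $p$ may be any function of $N$. In particular, both conclusions hold when $N/\log\log N$ observations are misclassified.

The second contribution is to determine when oracle efficiency is possible. Let $\mu_g$ and $\Sigma_g$ be the mean and covariance matrix of the covariates in group $g$. If the matrices $\Sigma_g$ are bounded, oracle efficiency is attainable without any initial classifier as soon as
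\begin{equation}\label{e:S}
S_N:=\min_{g\ne h}\left\{\frac{|\mu_g-\mu_h|^2}{1+\sqrt{p/N}}+\frac{\|\Sigma_g-\Sigma_h\|_F^2}{1+p/\sqrt N}\right\}\longrightarrow\infty
\end{equation}
(Theorem~\ref{t:free}). Conversely, an oracle-efficient estimator of distinct mixing weights can always be converted into a consistent classifier (Theorem~\ref{t:conv}). It follows that each of the two terms in (\ref{e:S}) is sharp in the minimax sense.

The results concern what is asymptotically attainable. The constants are large and I make no claim of computational efficiency, so the paper contains no simulations or empirical application.

Section~\ref{s:lit} discusses earlier work. Section~\ref{s:main} presents the model, the estimator and the results, and Section~\ref{s:conc} concludes.

\section{Related Literature}\label{s:lit}

\textbf{Classification Likelihood and Latent Groups.} Classification likelihood estimators \citep{CG92} are in general inconsistent when the overlap between components is fixed \citep{BW78}. In panels, \citet{BM15} and \citet{SSP16} obtain the oracle property under conditions that lead to the correct classification of all units. \citet{DO21} allow a misclassified share that is negligible relative to the standard error. In a latent class model, \citet{TS25} identifies $o(N^{-1/2})$ as the misclassification rate that the uncorrected two-step estimator can tolerate.

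\medskip\noindent
\textbf{Bias Correction.} \citet{BCH04} correct for misclassification by inverting an estimated matrix of error rates. \citet{BCHS24} correct a bias of order $N^{-1/2}$ due to imputed labels by means of a labelled validation sample, and \citet{Y26} combines smoothing with an orthogonal score under rate restrictions. The correction used here is a higher-order orthogonalization in the sense of \citet{WL96}, \citet{MSZ18} and \citet{BJW24}. That approach needs a polynomially accurate estimate of the nuisance parameter, and it generally loses efficiency relative to the oracle. The new steps are to build a nuisance parameter that can be estimated at such a rate for every $p$, and to show that the loss vanishes.

\medskip\noindent
\textbf{High-Dimensional Gaussian Mixtures.} \citet{N22}, \citet{CZ24}, \citet{DGGT24} and \citet{HG25} derive optimal misclassification rates, which decay exponentially in a squared signal-to-noise ratio. The first term of (\ref{e:S}) is the threshold for consistent clustering in \citet{N22}. To make these rates $o(N^{-1/2})$, the squared ratio must be at least of order $\log N$. Here it only has to diverge.

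Several tools are borrowed. \citet{DDS14} and \citet{K15} split known Gaussian quadratic forms into a few linear forms and a nearly normal remainder. I need such a decomposition under unknown covariance matrices, together with an expansion in total variation. The linear forms are found by random probing \citep{HMT11}, with a stopping argument like that of \citet{RT12}. The pilot estimator is of the type introduced by \citet{Y85}, and Lemma S.3 is related to the robust identifiability results of \citet{B20}. The enumeration of labellings in Theorem~\ref{t:free} follows the sample compression idea of \citet{A20}.

\section{Oracle-Efficient Estimation of Finite Mixtures}\label{s:main}

Section~\ref{s:setup} sets out the model. Section~\ref{s:bias} explains why a correction and a distributional assumption are both needed. Section~\ref{s:est} gives the estimator and the main theorem, and Section~\ref{s:thr} derives the threshold. The proofs are in Appendix~\ref{s:proofs}.

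\subsection{General Setup and Notation}\label{s:setup}

The triples $(y_i,x_i,z_i)$, $i=1,\dots,N$, are independent and identically distributed. The membership $z_i\in\{1,\dots,G\}$ is unobserved. The number of groups $G\ge2$ is known and fixed, and the weights $\pi^0_g=\Pb[z_i=g]>0$ are fixed. The covariates $x_i$ lie in $\R^p$, and both $p$ and their distribution may depend on $N$. Their first $p_0\ge0$ coordinates, denoted by $v_i$, enter the outcome model, with $p_0$ fixed.

I write $\E_g$ for expectation within group $g$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Distributions are identified with their densities. The $L^1$ distance is $\|\nu-\nu'\|_1$, and the overlap is $\ov(\nu,\nu')=\int\min(\nu,\nu')$. Constants $C$ may change from line to line and never depend on $N$ or $p$.

\begin{assumption}\label{a:x}\leavevmode
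\begin{enumerate}[label=(\roman*)]
\item Given $z_i=g$, $x_i\sim\mathcal N(\mu_g,\Sigma_g)$, and the distribution of $v_i$ does not depend on $N$.
\item The eigenvalues of each $\Sigma_g$ lie in $[e^{-\Lambda},e^{\Lambda}]$, where $\Lambda=N^{1/20}$.
\end{enumerate}
\end{assumption}

Assumption~\ref{a:x} does not bound the dimension or the means. Part (ii) permits eigenvalues that grow or shrink faster than any power of $N$.

\begin{assumption}\label{a:y}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Given $x_i$ and $z_i=g$, the outcome has density $f(y|v_i;\theta_g^0)$. The $\theta^0_g$ are fixed, distinct interior points of a compact convex set $\Theta$ of fixed dimension.
\item A criterion $\ell(y,v;\vartheta)$ is three times continuously differentiable in $\vartheta\in\Theta$. It and these derivatives are bounded by a fixed function $M(y,v)$ with $\E M^2<\infty$.
\item $\theta^0_g$ is the unique maximizer of $\E_g\ell$. With $s=\partial\ell/\partial\vartheta$, the matrix $\cH_g=\E_g[\partial s(y,v;\theta_g^0)/\partial\vartheta^\top]$ is nonsingular.
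\item The function $\bar s(v;\vartheta,\vartheta')=\int s(y,v;\vartheta)f(y|v;\vartheta')\,dy$ is three times continuously differentiable in $(\vartheta,\vartheta')$. It and these derivatives are bounded by $Ce^{C|v|}$.
\end{enumerate}
\end{assumption}

The leading case is $\ell=\log f$, with $dy$ denoting the dominating measure. It includes linear, logit, probit and Poisson regressions. The mean and covariance of $v_i$ can be added to the parameters of interest by taking $\ell$ to be the joint log density of $(y,v)$. Let $\mathcal I_g=\Var_g[s(y,v;\theta_g^0)]$.

\begin{definition}
The oracle estimator $(\hat\theta^C,\hat\pi^C)$ consists of the maximizers of $\sum_i\one[z_i=g]\ell(y_i,v_i;\vartheta)$ and of the sample shares of the groups. An estimator is oracle efficient if, after a permutation of the labels, it differs from $(\hat\theta^C,\hat\pi^C)$ by $o_p(N^{-1/2})$.
\end{definition}

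\begin{definition}\label{d:cl}
A quadratic classifier is a rule that depends on $x$ through the signs of a fixed number $J$ of polynomials
\[
Q_j(x)=x^\top A_jx+b_j^\top x+c_j,\qquad A_j=A_j^\top .
\]
It may be computed in any way from a training sample made of the first $m\le N/2$ observations. It is consistent if its probability of misclassifying a new observation, after a permutation of the labels, converges to zero in probability.
\end{definition}

The Euclidean, Mahalanobis and normal density classifiers of \citet{L26} are quadratic, whether their parameters are true ($m=0$), estimated or regularized. The same holds for his joint density classifier in a normal linear regression, once the outcome is appended to $v_i$.

\subsection{Misclassification Bias of the C-ML Estimator}\label{s:bias}

Both examples have two groups of equal weight. Within group $g$, $y_i\sim\mathcal N(\theta_g^0,1)$ is independent of $x_i$, and $x_i\sim\mathcal N((-1)^g(1,\dots,1)^\top,I_p)$. The smallest error rate of a classifier based on $x_i$ is $\varepsilon_N=\Phi(-\sqrt p)$, which the Euclidean classifier attains.

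\begin{example}[\textbf{A correction is needed}]\label{x:1}
Take any labels computed from the covariates with $o_p(N)$ errors. Suppose that $n_g$ observations receive label $g$, of which $e_g$ are misclassified. The C-ML estimates are class means, so
\[
\hat\theta_2-\hat\theta_1=(\theta_2^0-\theta_1^0)\Big(1-\frac{e_1}{n_1}-\frac{e_2}{n_2}\Big)+O_p(N^{-1/2}).
\]
The memberships are independent given the covariates. Hence, for either ordering of the labels, $e_1+e_2$ is stochastically at least as large as a Binomial$(N,\varepsilon_N)$ variable. If $p\to\infty$ with $p\le\frac12\log N$, then $\varepsilon_N\to0$ but $\sqrt N\varepsilon_N\to\infty$, and $\sqrt N|\hat\theta-\theta^0|$ diverges. Theorem 5 of \citet{L26} therefore requires a rate condition.\footnote{His Assumption 2(v) can be met by an arbitrarily small perturbation of $\Sigma_2$. His Theorem 1 also needs a further condition: if $\mu_1=\mu_2$ and $\Sigma_2=4\Sigma_1$, the Mahalanobis classifier always selects group 2. No result of that paper is used below.}
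\end{example}

\begin{example}[\textbf{Moment conditions are not enough}]\label{x:2}
Let $p=N$ and call the model $P$. Define $P'$ by moving each member of group 2 to group 1 with probability $2N^{-1/2}$, keeping its covariates and drawing its outcome from the density $f_1$ of group 1. Under $P'$, each covariate has bounded moments of every order, and the Euclidean classifier has error $O(N^{-1/2})$. The $\chi^2$ divergence between the laws of $(y_i,x_i)$ is at most $2N^{-1}\int(f_1-f_2)^2/f_2$. The law of the observed sample under $P'$ is thus contiguous to its law under $P$.

If an estimator is oracle efficient under $P$, then $\hat\pi_1$ equals the share classified in group 1 up to $o_p(N^{-1/2})$. By contiguity, the same is true under $P'$. But under $P'$ the true share exceeds the classified share by $(1+o_p(1))N^{-1/2}$. No estimator is oracle efficient under both models.
\end{example}

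\subsection{Bias-Corrected Estimation of Finite Mixtures}\label{s:est}

The estimator first replaces $x_i$ by a statistic $T_i=(w_i,U_i)$ of dimension $O(N^{1/5})$. Here $w_i$ is linear in $x_i$, and $U_i\in\R^J$ contains the quadratic parts of the classifier. The distribution of $T_i$ is approximated within the following family.

\begin{definition}\label{d:F}
$\cF$ is the set of distributions of $T=(w,U)$ under which $w$ is nondegenerate normal and $U|w\sim\mathcal N(q(w),V)$, where $q$ is a polynomial map of degree at most two and $V$ is positive definite. $\cA$ is the class of intersections of at most $G$ sets $\{P(T)>0\}$, where $P$ is a polynomial of degree at most four. Let $\|\nu-\nu'\|_{\cA}=\sup_{A\in\cA}|\nu(A)-\nu'(A)|$.
\end{definition}

The misclassification bias has the form $\sum_l\pi_l^0\E_l\varphi_l(T)$, with a different function $\varphi_l$ in each group. It has no sample analogue because the groups are unobserved. The next operator replaces $\varphi_1,\dots,\varphi_G$ by a single function.

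\begin{definition}\label{d:R}
Fix $\tg_1,\dots,\tg_G\in\cF$ and an integer $d$. Let $\cC_g$ be the set on which $\tg_g$ is the largest of these densities, with ties going to the lowest index. For $\varphi=(\varphi_1,\dots,\varphi_G)$, $\cR\varphi$ is the function that equals a polynomial of degree at most $d$ on each $\cC_g$ and satisfies
\begin{equation}\label{e:R}
\int(\cR\varphi-\varphi_l)P\,d\tg_l=0\quad\text{for every $l$ and every polynomial $P$ of degree at most $d$.}
\end{equation}
\end{definition}

This is a square linear system, which is solved coordinate by coordinate when $\varphi$ is vector-valued. In Algorithm~\ref{alg}, $d$ is a constant that depends only on $J$ and is given by Lemma~\ref{l:pilot}. I call \emph{auxiliary data} the variable $\tau$ and all the data outside the estimation sample.

\begin{algorithm}[t]
\caption{The corrected C-ML estimator}\label{alg}
Let $r=\lceil N^{1/5}\rceil$. Divide the observations outside the training sample into $\tilde x_1,\dots,\tilde x_{2r}$, a pilot sample of size $\lceil N^{9/10}\rceil$, and an estimation sample $I$ of size $n=N-m-o(N)$.
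\begin{enumerate}
\item \emph{The compression step.} Let $\cW_t\subset\R^p$ be spanned by the first $p_0$ coordinate vectors, the vectors $b_j$, and the vectors $A_j(\tilde x_{2k-1}-\tilde x_{2k})$ for $j\le J$ and $k\le t$. Draw $\tau$ uniformly from $\{0,\dots,r-1\}$. Let $w_i$ list the inner products of $x_i$ with a basis of $\cW_\tau$, starting with $v_i$. Set
\[
U_{ij}=x_i^\top A_jx_i/\sigma_j+\omega_{ij},\qquad \sigma_j=e^{-2\Lambda}\|A_j\|_F,
\]
where the $\omega_{ij}$ are independent standard normal draws and $0/0=0$.
\item \emph{The pilot step.} Choose a mixture $\sum_g\tilde\pi_g\tg_g$ with $\tg_g\in\cF$ that minimizes, up to $1/N$, the $\cA$-distance to the empirical distribution of $T$ in the pilot sample.
\item \emph{The classification step.} Let $\check\theta_g$ maximize $\sum_{i\in I}\one_{\cC_g}(T_i)\ell(y_i,v_i;\vartheta)$ over $\Theta$.
\item \emph{The correction step.} Define
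\[
\Delta^g_l(T)=\one_{\cC_g}(T)-\one[l=g],\qquad \varphi^{g,\theta}_l(T)=\Delta^g_l(T)\,\bar s(v;\theta_g,\theta_l).
\]
Let $\hat\theta\in\Theta^G$ be the solution closest to $\check\theta$ of
\[
\Psi_g(\theta):=\frac1n\sum_{i\in I}\Big\{\one_{\cC_g}(T_i)s(y_i,v_i;\theta_g)-\cR\varphi^{g,\theta}(T_i)\Big\}=0,\qquad g=1,\dots,G.
\]
Let $\hat\pi_g$ be $n^{-1}\sum_{i\in I}\{\one_{\cC_g}(T_i)-\cR\Delta^g(T_i)\}$, truncated to $[0,1]$. If there is no solution, set $\hat\theta=\check\theta$. If (\ref{e:R}) is singular, omit the correction.
\end{enumerate}
\end{algorithm}

Three lemmas explain why the algorithm works. Let $\nu_g$ be the distribution of $T_i$, $i\in I$, in group $g$, given the auxiliary data. The first lemma shows that compression keeps the groups apart, and that $\nu_g$ is very nearly a polynomial multiple of a member of $\cF$.

\begin{lemma}\label{l:comp}
Let Assumption~\ref{a:x} hold and let the quadratic classifier be consistent. Then $\ov(\nu_g,\nu_h)\xrightarrow{p}0$ for $g\ne h$. With probability tending to one, there are $\gamma_g\in\cF$ and polynomials $P_g^0$, of degree bounded in terms of $J$, such that
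\[
\|\nu_g-P_g^0\gamma_g\|_1\le CN^{-2},\qquad \|P_g^0-1\|_{L^2(\gamma_g)}\le CN^{-1/60}.
\]
\end{lemma}

The pilot estimator converges slowly, but its error can be absorbed into the polynomial.

\begin{lemma}\label{l:pilot}
Under the same conditions, there is an integer $d$ depending only on $J$ such that the following holds with probability tending to one. After a permutation of the labels, there are polynomials $P_g$ of degree at most $d$ with
\[
\|\nu_g-\tg_g\|_1\le CN^{-1/60},\qquad\|\nu_g-P_g\tg_g\|_1\le CN^{-2},\qquad\|P_g\|_{L^2(\tg_g)}\le C.
\]
\end{lemma}

By (\ref{e:R}), the polynomials $P_g$ never have to be estimated. The third lemma controls the variance added by the correction. Its constants do not depend on the dimension of $T$, which is why the classifier needs no rate.

\begin{lemma}\label{l:R}
There is $\eta_0>0$, depending only on $G$ and $d$, such that $\cR$ is well defined whenever $\max_l\tg_l(\cC_l^c)\le\eta_0$. In that case, for every $a\ge2$,
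\[
\max_l\|\cR\varphi\|_{L^a(\tg_l)}\le C(a,d,G)\max_l\|\varphi_l\|_{L^2(\tg_l)}.
\]
\end{lemma}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:x} and~\ref{a:y} hold, and equip Algorithm~\ref{alg} with any consistent quadratic classifier. For every sequence $p=p_N$, the following statements hold after a permutation of the labels.
\begin{enumerate}[label=(\roman*)]
\item If $m=o(N)$, then $(\hat\theta,\hat\pi)$ is oracle efficient. In particular,
\[
\sqrt{N\pi_g^0}\,(\hat\theta_g-\theta_g^0)\xrightarrow{d}\mathcal N(0,\cH_g^{-1}\mathcal I_g\cH_g^{-1}),\qquad
\sqrt N(\hat\pi_g-\pi_g^0)\xrightarrow{d}\mathcal N(0,\pi_g^0(1-\pi_g^0)).
\]
\item If $m=\lfloor N/2\rfloor$, run the algorithm again with the halves of the sample exchanged, and match the labels so that the two estimates of $\theta$ are closest. The average of the two estimators is oracle efficient.
\item For any $m\le N/2$, on an event that depends on the auxiliary data and has probability tending to one,
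\[
\big|\E[(\hat\theta,\hat\pi)\mid\text{auxiliary data}]-(\theta^0,\pi^0)\big|\le C/N.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1.} Theorem~\ref{t:main} applies to Example~\ref{x:1} whenever $p\to\infty$. It also applies when $p$ is much larger than $N$, where the sample covariance matrices are singular. Part (iii) is a conditional statement. I do not claim the same order for the unconditional bias, which includes the event that a preliminary step fails.

\subsection{The Threshold for Oracle Efficiency}\label{s:thr}

The next theorem replaces the classifier by a condition on the parameters.

\begin{theorem}\label{t:free}
Let Assumptions~\ref{a:x} and~\ref{a:y} hold. Suppose that $\max_g\|\Sigma_g\|=O(1)$ and that a lower bound $\pi_*>0$ on the weights is known. There is an estimator, using no labels and no starting values, that is oracle efficient whenever $S_N\to\infty$.
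\end{theorem}

The estimator does not depend on the speed at which $S_N$ diverges. Since the theorem holds along every sequence of covariate distributions, it holds uniformly over classes on which $S_N$ diverges uniformly. The converse below does not require normality.

\begin{theorem}\label{t:conv}
Consider any sequence of classes of mixtures with the same fixed and distinct weights. Suppose that some estimator satisfies $\hat\pi-\hat\pi^C=o_p(N^{-1/2})$, after a permutation, uniformly over these classes. Then there is a classifier, computed from $4N$ unlabelled observations, whose probability of misclassifying a new observation tends to zero uniformly.
\end{theorem}

\begin{corollary}\label{c:sharp}
Let $G=2$, $\pi^0=(1/3,2/3)$, $p_0=0$, and $y_i\sim\mathcal N(\theta^0_g,1)$ in group $g$. Fix $S>0$ and any sequence $p_N$. No estimator is oracle efficient uniformly over the normal covariate distributions with $S_N\ge S$ and eigenvalues in $[1/2,2+S]$. This remains true if one imposes $\Sigma_1=\Sigma_2=I_p$, and it remains true if one imposes $\mu_1=\mu_2=0$ instead.
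\end{corollary}

\section{Conclusion}\label{s:conc}

A consistent classifier does not make the C-ML estimator oracle efficient. With normal covariates, however, any consistent quadratic classifier can be turned into an oracle-efficient estimator, whatever its rate and whatever the number of covariates. The separation that this requires is sharp in the minimax sense.

Three questions remain open. The classifier produced by Theorem~\ref{t:conv} need not be quadratic, and I do not know whether Theorem~\ref{t:main} extends to arbitrary classifiers. Example~\ref{x:2} rules out moment conditions alone, but leaves room for assumptions weaker than normality. Finally, a version of the correction that is practical at usual sample sizes has yet to be found.

\appendix
\section{Appendix: Proofs}\label{s:proofs}

Throughout, $N$ is sufficiently large. The supporting Lemmas S.1 to S.4 appear at the end and do not depend on the other results.

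\subsection{Lemma~\ref{l:comp}}
\begin{proof}
\emph{Step 1: overlap.} The variable $Q_j(x)+\sigma_j\omega_j$ is a function of $T$. It equals $Q_j(x)$ if $A_j=0$. Otherwise $\Var_gQ_j\ge2e^{-2\Lambda}\|A_j\|_F^2$, and Lemma S.1 gives
\[
\Pb_g\big[|Q_j|\le\sigma_j|\omega_j|\big]\le Ce^{-\Lambda/2}.
\]
The noise thus changes no sign with probability tending to one. Some function of $T$ is therefore a consistent classifier, and the overlaps vanish.

\emph{Step 2: representation.} Fix $g$. Use the notation of Lemma S.4, put $\rho=N^{-1/30}$ and $\Pi=\Pi_\tau$, and work on the event $\rho_\tau\le\rho$. Write $x=\mu_g+\Sigma_g^{1/2}\zeta$ with $\zeta$ standard normal, and set $\zeta_2=\Pi\zeta$ and $\zeta_1=\zeta-\zeta_2$. Then $w$ and $\zeta_1$ are affine functions of each other. Define
\[
q(w)=\E_g[U|w],\qquad V=\Var_g[U-q(w)],\qquad Z=V^{-1/2}(U-q(w)).
\]
The map $q$ is quadratic. Let $\gamma_g\in\cF$ be the law that $T$ would have if $Z$ were standard normal and independent of $w$.

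For $t\in\R^J$ put $u=V^{-1/2}t$. Then
\[
t^\top Z=\beta^\top\zeta_2+\zeta_2^\top D\zeta_2-\tr D+u^\top\omega,\qquad\beta=\beta_0+2E\zeta_1,
\]
where $D=\Pi B_u\Pi$, $E=\Pi B_u(I_p-\Pi)$, and $\beta_0$ is a nonrandom vector in the range of $\Pi$. All three are linear in $t$. Taking variances,
\[
|t|^2=|\beta_0|^2+4\|E\|_F^2+2\|D\|_F^2+|u|^2\ge|u|^2+\|\Pi B_u\|_F^2 .
\]
By the definition of $\rho_\tau$, and with $H=\sqrt Je^{3\Lambda}$,
\begin{equation}\label{e:op}
\|D\|\le\rho|t|,\qquad\|E\|\le\rho|t|,\qquad\|D\|\le H|u|.
\end{equation}
Define the symmetric $J\times J$ matrix $\Gamma(\zeta_1)$ by $t^\top\Gamma t=|\beta|^2-\E|\beta|^2$. Then
\[
\Var[t^\top\Gamma t]=16|E^\top\beta_0|^2+32\|E^\top E\|_F^2\le16\rho^2|t|^4 .
\]
By Lemma S.1 and Markov's inequality, the event $\mathcal G=\{\|\Gamma\|\le\rho^{1/2}\}$ fails with a probability that is smaller than every power of $1/N$. I call such quantities negligible. On $\mathcal G$,
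\begin{equation}\label{e:cv}
|t|^2/2\le|u|^2+|\beta|^2+2\|D\|_F^2=|t|^2+t^\top\Gamma t\le2|t|^2 .
\end{equation}
The characteristic function of $Z$ given $\zeta_1$ is
\[
\chi(t)=\det(I_p-2\mathrm iD)^{-1/2}\exp\Big\{-\mathrm i\tr D-\tfrac12\beta^\top(I_p-2\mathrm iD)^{-1}\beta-\tfrac12|u|^2\Big\}.
\]
The bounds in the next two steps hold uniformly on $\mathcal G$.

\emph{Step 3: large $t$.} Diagonalize $D$, and use $\log(1+a)\ge a/(1+a)$ and (\ref{e:cv}). This gives
\[
-2\log|\chi(t)|\ge|u|^2+\frac{|\beta|^2+2\|D\|_F^2}{1+4\|D\|^2}\ge\max\Big\{|u|^2,\frac{|t|^2}{2+8\|D\|^2}\Big\}.
\]
By (\ref{e:op}), the right side is at least $\min(|t|^2,\rho^{-2})/10$. For $|t|\ge1$ it is also at least $|t|/(10H)$, because either $|u|^2\ge|t|/H$ or $\|D\|^2\le H|t|$. Hence
\[
\int_{|t|>\rho^{-1/8}}|\chi|\le\int_{|t|>\rho^{-1/8}}e^{-|t|^2/20}dt+CH^{2J}e^{-\rho^{-2}/20}+\int_{|t|>H^2}e^{-|t|/(20H)}dt .
\]
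This is negligible, since $\rho^{-2}=N^{1/15}$ and $\log H=3N^{1/20}+O(1)$.

\emph{Step 4: small $t$.} For $|t|\le\rho^{-1/8}$, expansion in powers of $D$ gives $\chi(t)=\exp\{-|t|^2/2+\psi(t)\}$, where
\[
\psi(t)=-\tfrac12t^\top\Gamma t+\tfrac12\sum_{j\ge1}\Big\{\frac{\tr[(2\mathrm iD)^{j+2}]}{j+2}-\beta^\top(2\mathrm iD)^j\beta\Big\}.
\]
The $j$th term is a polynomial of degree at most $j+2$ in $t$ and two in $\zeta_1$. Its modulus is at most $C|t|^2(2\rho|t|)^j$, so $|\psi|\le C\rho^{1/4}$.

Let $K=4(J+60)$. Cut the series after $j=K$, and replace $e^{\psi}$ by the Taylor polynomial of order $K$ in the truncated exponent. The result is a polynomial $R(t,\zeta_1)$ whose degree is bounded in terms of $J$. On the present range of $t$,
\[
|\chi(t)-e^{-|t|^2/2}R(t,\zeta_1)|\le C\rho^{K/4}e^{-|t|^2/2}.
\]
Also $|R-1|\le C\rho^{1/2}$ for $|t|\le1$. The coefficients of $R-1$ as a polynomial in $t$ are therefore $O(\rho^{1/2})$. Together with Step 3, this yields $\int_{\R^J}|\chi-e^{-|t|^2/2}R|\le C\rho^{K/4}$.

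\emph{Step 5: inversion.} The inverse Fourier transform of $e^{-|t|^2/2}R$ is the standard normal density times a real polynomial $P_g^0$ in $(Z,\zeta_1)$. This is also a polynomial of bounded degree in $T$. By the bound on the coefficients, $|P_g^0-1|\le C\rho^{1/2}$ with $\gamma_g$-probability at least $1/2$. Lemma S.1 then gives $\|P_g^0-1\|_{L^2(\gamma_g)}\le C\rho^{1/2}=CN^{-1/60}$.

On $\mathcal G$, the conditional density of $Z$ is uniformly within $C\rho^{K/4}$ of its approximation. The set $\mathcal G\cap\{|Z|\le1/\rho\}$ thus contributes at most $C\rho^{K/4-J}=CN^{-2}$ to $\|\nu_g-P_g^0\gamma_g\|_1$. Its complement has negligible probability under $\nu_g$ and $\gamma_g$, by Lemma S.1, because $Z$ is a centered Gaussian quadratic with identity covariance. By the Cauchy--Schwarz inequality, its mass under $|P_g^0|\gamma_g$ is negligible too.
\end{proof}

\subsection{Lemma~\ref{l:pilot}}
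\begin{proof}
Polynomials of degree at most four in $T$ form a space of dimension $O(N^{4/5})$, so $\cA$ has VC dimension $O(N^{4/5})$. For a class of VC dimension $k$ and a sample of size $n_0$, the expected uniform deviation of the empirical measure is at most $C\sqrt{k/n_0}$ \citep[Chapters 3--4]{DL01}. In the pilot sample this is $O(N^{-1/20})$.

Lemma~\ref{l:comp} gives $\|\nu_g-\gamma_g\|_1\le CN^{-1/60}$. Hence the overlaps between the $\gamma_g$ vanish and, with probability tending to one,
\[
\Big\|\sum_g\tilde\pi_g\tg_g-\sum_g\pi_g^0\gamma_g\Big\|_{\cA}\le CN^{-1/60}.
\]
By Lemma S.3, $\|\gamma_g-\tg_g\|_1\le CN^{-1/60}$ after a permutation. This proves the first bound.

Let $L=\log(\gamma_g/\tg_g)$, which is a polynomial of degree at most four. By Lemma S.2, its $L^a$ norms under $\gamma_g$ and $\tg_g$ are $O(N^{-1/60})$ for each fixed $a$. Next, $|P_g^0|\le C$ with $\gamma_g$-probability at least $3/4$, and so with $\tg_g$-probability at least $1/2$. By Lemma S.1, the $L^a$ norms of $P_g^0$ are bounded under both laws.

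Set $P_g=P_g^0\sum_{j<120}L^j/j!$. H\"older's inequality gives $\|P_g\|_{L^2(\tg_g)}\le C$. The Taylor remainder of $e^L$ is at most $|L|^{120}(1+e^L)$ in absolute value, so
\[
\|P_g^0\gamma_g-P_g\tg_g\|_1\le\int|P_g^0|\,|L|^{120}\,d(\gamma_g+\tg_g)\le CN^{-2}.\qedhere
\]
\end{proof}

\subsection{Lemma~\ref{l:R}}
\begin{proof}
Consider vectors $F=(F_1,\dots,F_G)$ of polynomials of degree at most $d$, with norm $\|F\|_*=\max_g\|F_g\|_{L^2(\tg_g)}$. Let $\mathrm{Pr}_l$ be the orthogonal projection in $L^2(\tg_l)$ onto such polynomials. Define $(\mathcal KF)_l=\mathrm{Pr}_l(\sum_g\one_{\cC_g}F_g)$. Then (\ref{e:R}) reads $(\mathcal KF)_l=\mathrm{Pr}_l\varphi_l$, and
\[
(\mathcal KF-F)_l=\mathrm{Pr}_l\sum_{g\ne l}\one_{\cC_g}(F_g-F_l).
\]
Since $\tg_l\le\tg_g$ on $\cC_g$, Lemma S.1 gives, for all $g$ and $l$,
\begin{equation}\label{e:cell}
\|\one_{\cC_g}F_g\|_{L^a(\tg_l)}\le\|F_g\|_{L^a(\tg_g)}\le(a-1)^d\|F\|_* .
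\end{equation}
Take $a=4$ and note that $\tg_l(\cC_g)\le\eta_0$ for $g\ne l$. H\"older's inequality yields $\|\mathcal KF-F\|_*\le2G3^d\eta_0^{1/4}\|F\|_*$. For small $\eta_0$, the map $\mathcal K$ is thus invertible and its inverse has norm at most two. The solution satisfies $\|F\|_*\le2\max_l\|\varphi_l\|_{L^2(\tg_l)}$, and (\ref{e:cell}) completes the proof.
\end{proof}

\subsection{Theorem~\ref{t:main}}
\begin{proof}
We have $\tg_l(\cC_l^c)\le\sum_{g\ne l}\ov(\tg_l,\tg_g)$. There is thus a deterministic sequence $\eta_N\to0$ such that, with probability tending to one, the conclusions of Lemma~\ref{l:pilot} hold and $(\nu_l+\tg_l)(\cC_l^c)\le\eta_N$ for all $l$. Condition on auxiliary data in this event. All bounds below are uniform over it.

\emph{Step 1: change of measure.} Let $\nu_l^*$ be the probability density proportional to $\min\{\nu_l,\max(P_l,0)\tg_l\}$. By Lemma~\ref{l:pilot},
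\begin{equation}\label{e:star}
\nu_l^*\le2\nu_l,\qquad\nu_l^*\le2|P_l|\tg_l,\qquad\|\nu_l^*-\nu_l\|_1+\|\nu_l^*-P_l\tg_l\|_1\le CN^{-2}.
\end{equation}
Replace $\nu_l$ by $\nu_l^*$, keeping the law of $z$ and the law of $y$ given $(T,z)$. The law of $(y_i,T_i,z_i)_{i\in I}$ changes by $O(1/N)$ in total variation. The estimators are bounded, so it suffices to work under the new law. Its expectation is denoted by $\E^*$.

\emph{Step 2: the correction is small.} The marginal law of $v$ under $\tg_l$ is normal and converges in total variation to a fixed normal law. Each of its exponential moments is therefore bounded. The function $\Delta_l^g$ vanishes on $\cC_l$. By Assumption~\ref{a:y}(iv), the functions $\Delta^g_l$, $\varphi_l^{g,\theta}$ and the first three $\theta$-derivatives of the latter are $o(1)$ in $L^4(\tg_l)$, uniformly in $\theta$.

The operator $\cR$ is linear and bounded with finite-dimensional range, so it commutes with these derivatives. By Lemma~\ref{l:R}, (\ref{e:star}) and the Cauchy--Schwarz inequality, the images of all these functions under $\cR$ are $o(1)$ in $L^a(\nu_l^*)$ for each fixed $a$. For $a>\dim\Theta^G$, Morrey's inequality states that $\sup|F|^a\le C\int_{\Theta^G}(|F|^a+|\partial F|^a)$ for continuously differentiable $F$. It follows that $\E^*\sup_\theta|\partial_\theta^k\cR\varphi^{g,\theta}|^2=o(1)$ for $k\le2$.

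The difference between the summand of $\Psi_g$ and the oracle score is
\[
D_g(\theta)=\{\one_{\cC_g}(T)-\one[z=g]\}\,s(y,v;\theta_g)-\cR\varphi^{g,\theta}(T).
\]
The factor in braces vanishes with probability $1-o(1)$. Moreover $\nu_l^*\le2\nu_l$, and $M^2$ is integrable under a fixed law. Therefore
\begin{equation}\label{e:small}
\E^*\sup_\theta|\partial_\theta^kD_g(\theta)|^2=o(1),\qquad k=0,1,2.
\end{equation}

\emph{Step 3: the correction removes the bias.} Let $\varphi$ be $\Delta^g$ or $\varphi^{g,\theta^0}$. By (\ref{e:R}), (\ref{e:star}) and the Cauchy--Schwarz inequality,
\begin{align}
\Big|\int(\cR\varphi-\varphi_l)\,d\nu_l^*\Big|&=\Big|\int(\cR\varphi-\varphi_l)\,d(\nu_l^*-P_l\tg_l)\Big|\nonumber\\
&\le\|\nu_l^*-P_l\tg_l\|_1^{1/2}\Big(3\int|\cR\varphi-\varphi_l|^2|P_l|\,d\tg_l\Big)^{1/2}\le C/N.\label{e:bias}
\end{align}
Given $T$ and $z=l$, the first term of $D_g(\theta^0)$ has mean $\varphi_l^{g,\theta^0}(T)$. Hence $\E^*D_g(\theta^0)=O(1/N)$. The oracle score has mean zero under the true law, so its mean under the new law is at most $C\|\nu_g^*-\nu_g\|_1^{1/2}(\E_gM^2)^{1/2}=O(1/N)$. Stacking the equations,
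\begin{equation}\label{e:mom}
|\E^*\Psi(\theta^0)|\le C/N,\qquad\E^*|\Psi(\theta^0)|^2\le C/N.
\end{equation}

\emph{Step 4: the solution.} Let $\cH$ be block diagonal with blocks $\pi_g^0\cH_g$, and let $\cH^*=\E^*\partial\Psi(\theta^0)$. By (\ref{e:small}), $\cH^*\to\cH$ and $\E^*\|\partial\Psi(\theta^0)-\cH^*\|^2\le C/N$. Fix a large $C_1$ and then a small $c>0$. Let $\mathcal B$ be the event on which
\[
\sup_\theta\|\partial^2\Psi\|\le C_1,\quad\|\cH^{-1}(\partial\Psi(\theta^0)-\cH)\|\le\tfrac14,\quad|\cH^{-1}\Psi(\theta^0)|\le\tfrac c8,\quad|\check\theta-\theta^0|\le\tfrac c4 .
\]
Each of the first three conditions fails with probability $O(1/N)$, by Chebyshev's inequality and the envelope bounds. For the fourth, the expected average objective of $\check\theta_g$ converges uniformly to $\pi_g^0\E_g\ell$, whose maximum is well separated. Chebyshev's inequality, applied on a fixed finite grid and to the Lipschitz envelope $M$, gives the same bound. Thus $\Pb^*[\mathcal B^c]\le C/N$.

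On $\mathcal B$, the map $\theta\mapsto\theta-\cH^{-1}\Psi(\theta)$ sends the ball of radius $c$ around $\theta^0$ into itself and is a contraction with constant $1/2$. So $\Psi$ has exactly one zero in this ball, at distance at most $2|\cH^{-1}\Psi(\theta^0)|\le c/4$ from $\theta^0$. It is the zero closest to $\check\theta$, and hence equals $\hat\theta$. Taylor's formula gives, on $\mathcal B$,
\begin{equation}\label{e:exp}
\hat\theta-\theta^0=-(\cH^*)^{-1}\Psi(\theta^0)+O\big(|\Psi(\theta^0)|^2+\|\partial\Psi(\theta^0)-\cH^*\|^2\big).
\end{equation}

\emph{Step 5: conclusion.} By (\ref{e:mom}) and the Cauchy--Schwarz inequality, $\E^*[|\Psi(\theta^0)|\one_{\mathcal B^c}]\le C/N$. Taking expectations in (\ref{e:exp}) proves (iii) for $\hat\theta$.

By Step 2 and (\ref{e:bias}), the summand of $\hat\pi_g$ differs from $\one[z=g]$ by a variable with mean $O(1/N)$ and variance $o(1)$. Truncation to $[0,1]$ moves a number $\alpha$ by at most $C(\alpha-\pi_g^0)^2$, so it changes the mean by $O(1/N)$. This proves (iii) for $\hat\pi$.

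The same bounds, together with (\ref{e:small}), $\E^*D_g(\theta^0)=O(1/N)$ and (\ref{e:exp}), give
\begin{align*}
\hat\theta_g-\theta_g^0&=-(\pi_g^0\cH_g)^{-1}\frac1n\sum_{i\in I}\one[z_i=g]s(y_i,v_i;\theta_g^0)+o_p(N^{-1/2}),\\
\hat\pi_g-\pi_g^0&=\frac1n\sum_{i\in I}\{\one[z_i=g]-\pi_g^0\}+o_p(N^{-1/2}).
\end{align*}
By Step 1, these expansions hold under the true law. The oracle has the same standard expansions, with averages over the whole sample. The summands are centered and have finite variance, so adding or omitting $o(N)$ observations changes the averages by $o_p(N^{-1/2})$. This proves (i). In (ii), the labels are correctly matched with probability tending to one, because the $\theta_g^0$ are distinct. Up to $o(N)$ observations, the two estimation samples are the two halves of the data, and averaging the expansions proves (ii).
\end{proof}

\subsection{Theorem~\ref{t:free}}
\begin{proof}
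By Theorem~\ref{t:main}(ii), it is enough to compute a consistent quadratic classifier from $\lfloor N/2\rfloor$ observations. Use the first $n_1=\lfloor cN\rfloor$ of them to form candidates and the others for validation, where $c>0$ is small in terms of $G$ and $\pi_*$. Put $n_0=\lfloor\pi_*n_1/4\rfloor$.

\emph{Step 1: candidates.} Take any labelling of the first $n_1$ observations with at least $2n_0+2$ points in each class. In class $g$, use the first $2n_0$ points to compute the mean $\bar x_g$ and the matrix $\hat\Sigma_g$, defined as half the average outer product of $n_0$ disjoint differences. Call the next two points $x_g'$ and $x_g''$. For each pair $g<h$, choose one of the two functions
\[
(\bar x_g-\bar x_h)^\top x,\qquad(x-x_g')^\top(\hat\Sigma_g-\hat\Sigma_h)(x-x_h').
\]
Rescale it affinely to a function $Q_{gh}$ with $Q_{gh}(x_g'')=1$ and $Q_{gh}(x_h'')=-1$, discarding the choice if this is impossible. Set $Q_{hg}=-Q_{gh}$. There are at most $2^{G^2}G^{n_1}$ candidates $(Q_{gh})$.

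\emph{Step 2: one candidate is good.} The true labelling is admissible with probability tending to one. Consider this labelling, fix a pair, and put $\delta=\mu_g-\mu_h$ and $\Omega=\Sigma_g-\Sigma_h$. After passing to a subsequence, the first term of (\ref{e:S}) for this pair either diverges or is bounded.

Suppose that it diverges, and let $b=\bar x_g-\bar x_h$. The two group means of $b^\top x$ differ by $(1+o_p(1))|\delta|^2$. Its standard deviations are $O(|b|)=O_p(|\delta|+\sqrt{p/N})=o_p(|\delta|^2)$.

Suppose that it is bounded. Then $1+p/\sqrt N=o(\|\Omega\|_F^2)$. With $A=\hat\Sigma_g-\hat\Sigma_h$, normal fourth moments give
\[
\E\|A-\Omega\|_F^2\le\frac{Cp^2}N,\quad\E|(A-\Omega)\delta|^2\le\frac{Cp|\delta|^2}N,\quad\E\big(\tr[(A-\Omega)\Omega]\big)^2\le\frac{C\|\Omega\|_F^2}N.
\]
Condition on $A$, and treat $x$, $x_g'$ and $x_h'$ as random, with $x$ drawn from group $l\in\{g,h\}$. The second function then has mean $\tr(A\Sigma_l)$. Its standard deviation is at most
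\[
C(\|A\|_F+|A\delta|)=O_p\big(\|\Omega\|_F+p/\sqrt N+(1+\sqrt{p/N})^{3/2}\big)=o_p(\|\Omega\|_F^2).
\]
The two means differ by $\tr(A\Omega)=(1+o_p(1))\|\Omega\|_F^2$.

In both cases the rescaled function converges in probability to $1$ in group $g$ and to $-1$ in group $h$.

\emph{Step 3: selection.} For each candidate let $u_g(x)=\max_{h\ne g}|Q_{gh}(x)-1|$. Let $\epsilon$ be the smallest number such that every set $\{u_g\le\epsilon\}$ contains at least a fraction $\pi_*/2$ of the validation sample. Select the candidate with the smallest $\epsilon$. By Step 2, this value tends to zero in probability.

The Dvoretzky--Kiefer--Wolfowitz inequality shows that the empirical distribution functions of all the $u_g$, for all candidates, are within $\pi_*/4$ of the true ones, except with probability
\[
2G\,2^{G^2}G^{n_1}\exp\{-(\lfloor N/2\rfloor-n_1)\pi_*^2/8\}\to0 .
\]
For the selected candidate and each $g$, some true group $l(g)$ therefore gives probability at least $\pi_*/4$ to $\{u_g\le\epsilon\}$. By Lemma S.1, $\E_{l(g)}(Q_{gh}-1)^2\le C\epsilon^2$ for all $h\ne g$. Since $Q_{hg}=-Q_{gh}$, the map $g\mapsto l(g)$ is a permutation once $\epsilon$ is small. Any rule that selects $g$ when $Q_{gh}>0$ for all $h\ne g$ is then consistent.
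\end{proof}

\subsection{Theorem~\ref{t:conv}}
\begin{proof}
The weights are distinct, so sorting the estimates fixes their labels. Fix $g$, and write $t=\hat\pi_g$ and $\bar e=\hat\pi_g^C$. Choose $\eta=\eta_N\to0$ such that $\Pb[\sqrt N|t-\bar e|>\eta]\le\eta$ uniformly, and let $L=\eta^{-1/4}$.

Compute a copy $t'$ of the estimator from $N$ separate observations. Condition on $t'$, on the event $|t'-\pi_g^0|\le L/(2\sqrt N)$, whose probability tends to one. Truncate $t$ to the interval $t'\pm L/\sqrt N$ and call the result $t_0$. Comparing with the truncation of $\bar e$, and using the binomial fourth moment, gives
\[
N\E(t_0-\bar e)^2\le2(\eta^2+4L^2\eta)+CL^{-2}\to0 .
\]
Averaging over orderings and over any randomization makes $t_0$ symmetric and preserves this bound.

Let $V_j$ be the variance of the terms of order $j$ in the Hoeffding decomposition of $t_0-\bar e$, viewed as a function of the labelled observations \citep[see][]{ES81}. Given $2N$ observations, let $\bar t$ be the average of $t_0$ over all subsets of size $N$. Then $\bar t$ equals the share of group $g$ among the $2N$ observations plus a remainder. The terms of order $j$ in this remainder have variance $V_j\binom Nj/\binom{2N}j\le2^{-j}V_j$. Replacing one observation by an independent copy therefore changes the remainder by an amount with second moment at most
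\[
\sum_j2\cdot\frac j{2N}\cdot2^{-j}V_j=o(N^{-2}).
\]
Hence $2N$ times the change in $\bar t$ equals the difference between the two indicators of group $g$, up to an error that vanishes in $L^2$.

To classify a new observation, combine it with $2N-1$ unlabelled ones, and replace it in turn by each of $N$ further observations. Average the $N$ scaled differences and add $t'$. The result differs from the indicator that the new observation belongs to group $g$ by $o_p(1)$, uniformly. Select the group with the largest value.
\end{proof}

\subsection{Corollary~\ref{c:sharp}}
\begin{proof}
By Theorem~\ref{t:conv}, it suffices to rule out uniformly consistent classification from $4N$ observations, even if they are labelled. Let group 1 be $\mathcal N(0,I_p)$. In each case below, I give a prior for group 2 that lies in the class with probability tending to one. I then show that the predictive law of $x$ in group 2 has Kullback--Leibler divergence $\mathrm{KL}=O_p(1)$ from $\mathcal N(0,I_p)$. The outcome adds a constant to this divergence. The Bretagnolle--Huber inequality $\ov\ge\frac12e^{-\mathrm{KL}}$ then bounds the Bayes error away from zero. Let $k\le4N$ be the number of training points in group 2, and pass to a subsequence on which one of the cases applies.

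\emph{Equal covariances.} If $p\le N$, take a known $\mu_2$ with $|\mu_2|^2=2S$. If $p>N$, draw $\mu_2\sim\mathcal N(0,\alpha I_p)$ with $\alpha=3S/\sqrt{pN}$. Then $S_N\ge S$ with probability tending to one. The predictive law is $\mathcal N(\hat\mu,(1+\alpha')I_p)$, where $0\le\alpha'\le\alpha$ and $\E|\hat\mu|^2\le4Np\alpha^2=36S^2$. Thus $\mathrm{KL}\le|\hat\mu|^2/2+p\alpha^2/4=O_p(1)$.

\emph{Equal means.} If $p\le\sqrt N$, take a known $\Sigma_2$ with one eigenvalue $1+\sqrt{2S}$ and the others equal to one. If $p>\sqrt N$, put $\kappa=\lceil p\sqrt N/(3S)\rceil$, so that $\kappa\ge N/(3S)$ and $p/\kappa\to0$. Let $\kappa\Sigma_2^{-1}$ be standard Wishart with $\kappa+p+1$ degrees of freedom. The usual operator norm and moment bounds for Wishart matrices give
\[
\|\Sigma_2-I_p\|=o_p(1),\qquad\|\Sigma_2-I_p\|_F^2=(1+o_p(1))p^2/\kappa .
\]
The prior thus lies in the class with probability tending to one.

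By conjugacy, the predictive law is the mixture of $\mathcal N(0,W\hat\Sigma)$ over $W$, where
\[
\hat\Sigma=\frac{\kappa I_p+\sum_{z_i=2}x_ix_i^\top}{\kappa+k},\qquad W\sim\frac{\kappa+k}{\chi^2_{\kappa+k+2}}.
\]
Here $\E W=1$, and $-\E\log W\le2/\kappa$ by Jensen's inequality. The eigenvalues of $\hat\Sigma$ are at least $\kappa/(\kappa+4N)$, which is bounded away from zero. By convexity, $\mathrm{KL}\le C\|\hat\Sigma-I_p\|_F^2+p/\kappa$. Finally,
\[
\|\hat\Sigma-I_p\|_F\le\frac1\kappa\Big\|\sum_{z_i=2}(x_ix_i^\top-\Sigma_2)\Big\|_F+\frac k\kappa\|\Sigma_2-I_p\|_F=O_p\Big(\frac{p\sqrt N}\kappa+\frac{Np}{\kappa^{3/2}}\Big)=O_p(1).\qedhere
\]
\end{proof}

\subsection{Lemma S.1}
\textit{Let $P$ be a nonzero polynomial of degree at most $k$ in a standard normal vector of any dimension. Then, for $a\ge2$ and $\epsilon>0$,
\[
\|P\|_{L^a}\le(a-1)^{k/2}\|P\|_{L^2},\qquad\Pb\big[|P|\le\epsilon\|P\|_{L^2}\big]\le Ck\epsilon^{1/k},
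\]
where $C$ is absolute. Consequently, $\Pb[|P|\le b]\ge c>0$ implies $\|P\|_{L^a}\le C(a,c,k)\,b$. The same statements hold for polynomials in $T$ under any $\gamma\in\cF$, with $2k$ in place of $k$.}
\begin{proof}
The first inequality is Gaussian hypercontractivity \citep[Chapter 5]{J97}, and the second is due to \citet{CW01}. Under any $\gamma\in\cF$, $T$ is a quadratic function of a standard normal vector.
\end{proof}

\subsection{Lemma S.2}
\textit{Let $\gamma,\gamma'\in\cF$ and $\alpha,\alpha'\in(0,1]$ satisfy $\int\min(\alpha\gamma,\alpha'\gamma')\ge c>0$. Put $L=\log(\alpha\gamma/\alpha'\gamma')$. Then, for $a\ge2$,
\[
\|L\|_{L^a(\gamma)}+\|L\|_{L^a(\gamma')}\le C(a,c)\,\|\alpha\gamma-\alpha'\gamma'\|_1 .
\]}
\begin{proof}
Let $\lambda=\min(\alpha\gamma,\alpha'\gamma')$ and $\delta=\|\alpha\gamma-\alpha'\gamma'\|_1$. Then $\delta=\int(e^{|L|}-1)\,d\lambda\ge\int|L|\,d\lambda$. By Markov's inequality, the set $\{|L|\le2\delta/c\}$ has mass at least $c/2$ under $\lambda$, and hence under $\gamma$ and $\gamma'$. Since $L$ is a polynomial of degree at most four, Lemma S.1 applies.
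\end{proof}

\subsection{Lemma S.3}
\textit{There is $\eta_1>0$, depending only on $G$ and $\pi^0$, with the following property. Let $\gamma_g,\tg_g\in\cF$, let $\tilde\pi$ be a probability vector, and put $D=\|\sum_g\pi_g^0\gamma_g-\sum_g\tilde\pi_g\tg_g\|_{\cA}$. If $D\le\eta_1$ and $\ov(\gamma_g,\gamma_h)\le\eta_1$ for all $g\ne h$, then after a permutation
\[
\max_g\|\pi_g^0\gamma_g-\tilde\pi_g\tg_g\|_1\le3D .
\]}
\begin{proof}
Suppose not. Take a sequence of counterexamples, of any dimensions, along which $D$ and the overlaps $\ov(\gamma_g,\gamma_h)$, $g\ne h$, tend to zero. Pass to a subsequence on which every $\tilde\pi_h$ and every $\ov(\gamma_g,\tg_h)$ converges.

For each $g$, there is an $h$ such that both $\tilde\pi_h$ and $\ov(\gamma_g,\tg_h)$ have positive limits. Otherwise, intersect the sets $\{\gamma_g>\tg_h\}$ over those $h$ with vanishing overlap. This set belongs to $\cA$. Its probability tends to one under $\gamma_g$ and to zero under the fitted mixture, which contradicts $D\to0$.

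For such a pair, Lemma S.2 bounds the log likelihood ratio in $L^2$ under both laws, so $\gamma_g$ and $\tg_h$ are mutually contiguous. The $\gamma_g$ are asymptotically singular to each other, so distinct values of $g$ correspond to distinct values of $h$. Relabel so that $h=g$.

Put $\lambda_g=\pi_g^0\gamma_g-\tilde\pi_g\tg_g$, $\delta_g=\|\lambda_g\|_1$ and $L_g=\log(\pi_g^0\gamma_g/\tilde\pi_g\tg_g)$. The sets $E_g=\bigcap_{h\ne g}\{\gamma_g>\gamma_h\}$ are disjoint, and $(\gamma_g+\tg_g)(E_g^c)\to0$ by contiguity. Since $|\lambda_g|\le|L_g|(\gamma_g+\tg_g)$, Lemma S.2 and the Cauchy--Schwarz inequality give $|\lambda_g|(E_g^c)=o(\delta_g)$.

Let $l$ maximize $\delta_l$. The sets $E_l\cap\{L_l>0\}$ and $E_l\cap\{L_l<0\}$ belong to $\cA$, so
\[
2D\ge|\lambda_l|(E_l)-\sum_{g\ne l}|\lambda_g|(E_l)\ge\delta_l-\sum_g|\lambda_g|(E_g^c)=(1-o(1))\delta_l .
\]
This contradicts $\delta_l>3D$.
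\end{proof}

\subsection{Lemma S.4}
\textit{Let Assumption~\ref{a:x} hold and fix a group $g$. For $u\in\R^J$ put $B_u=\sum_ju_j\Sigma_g^{1/2}A_j\Sigma_g^{1/2}/\sigma_j$. Let $\Pi_t$ be the orthogonal projection onto $(\Sigma_g^{1/2}\cW_t)^\perp$, and let
\[
\rho_t=\max_{u\ne0}\frac{\|\Pi_tB_u\|}{(|u|^2+\|\Pi_tB_u\|_F^2)^{1/2}} .
\]
Then $\|B_u\|_F\le\sqrt Je^{3\Lambda}|u|$ and $\Pb[\rho_\tau>N^{-1/30}]\le CN^{-1/60}$.}
\begin{proof}
The first bound follows from Assumption~\ref{a:x}(ii) and the choice of $\sigma_j$. Condition on the training sample. Define the symmetric $J\times J$ matrix $M_t$ by $u^\top M_tu=|u|^2+\|\Pi_tB_u\|_F^2$. These matrices decrease in $t$ and satisfy $0\le\log\det M_t\le C\Lambda$.

Condition further on $\tilde x_1,\dots,\tilde x_{2t}$, and suppose that $\rho_t>0$. Choose a maximizer $u$ with $u^\top M_tu=1$, and put $Y=\Pi_tB_u$. Then $\|Y\|=\rho_t$ and $\|Y\|_F\le1$. With probability $(\pi_g^0)^2$, the next two observations both belong to group $g$. Given this, their difference is $\sqrt2\Sigma_g^{1/2}\zeta$ with $\zeta$ standard normal. The space $\Sigma_g^{1/2}\cW_{t+1}$ then contains $B_u\zeta$, and hence $Y\zeta$, which is orthogonal to $\Sigma_g^{1/2}\cW_t$. Therefore
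\[
u^\top M_{t+1}u\le1-\frac{|Y^\top Y\zeta|^2}{|Y\zeta|^2}.
\]
With probability above $0.6$, the component of $\zeta$ along a leading right singular vector of $Y$ exceeds $1/2$ in absolute value. The numerator is then at least $\rho_t^4/4$. By Markov's inequality, the denominator exceeds four with probability at most $1/4$. So $u^\top M_{t+1}u\le1-\rho_t^4/16$ with overall probability at least $(\pi_g^0)^2/3$.

All eigenvalues of $M_t^{-1/2}M_{t+1}M_t^{-1/2}$ are at most one. On the preceding event, its determinant is thus at most $1-\rho_t^4/16$. Hence
\[
\E[\log\det M_t-\log\det M_{t+1}]\ge(\pi_g^0)^2\,\E\rho_t^4/48 .
\]
Summing over $t<r$ gives $\E\rho_\tau^4\le C\Lambda/r\le CN^{-3/20}$. Markov's inequality yields the bound $CN^{4/30-3/20}=CN^{-1/60}$.
\end{proof}

\end{document}
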